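# A renorming–controllability dichotomy for diffusion equations with a nonlocal time derivative and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a bounded Lipschitz domain in $R^N$, diffusion equations are studied in which the time derivative acts on $u+Ku$. Here $K$ is a bounded, self-adjoint, locally compact operator on $L^2$, and $I+K$ is positive definite. If $K$ has a constant kernel and $1<q<\infty$, an explicit equivalent norm on $L^q$ is found in which $(I+K)^{-1}A$ is accretive for every completely accretive mapping $A$ in $L^q$. This norm is uniformly convex and uniformly smooth. For every other $K$, no equivalent norm has this accretivity property when $N\ge2$ and $q\ne2$. In fact, for such $K$ and $N\geq 2$, the linear Dirichlet problem can be steered from any state arbitrarily close in $L^2$ to any state of no greater energy. The only control is a positive scalar conductivity, varying in space and time, with no prescribed upper or lower bound. The results are applied to periodic integro-differential systems with the generalized $p$-Laplacian, where a published accretivity lemma is disproved and replaced, and to quasi-static thermoelasticity.

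**Keywords:** completely accretive mapping; nonlocal time derivative; equivalent norm; convex Lyapunov function; approximate controllability; generalized $p$-Laplacian

## 1 Introduction and preliminaries

Throughout, $X$ is a real smooth Banach space with dual $X^*$, $1<q<\infty$ and $q'=q/(q-1)$. We call $X$ $s$-uniformly smooth if its modulus of smoothness is at most a multiple of $t^s$, and $s$-uniformly convex if its modulus of convexity is at least a positive multiple of $t^s$. The generalized duality mapping $J_q:X\to X^*$ is the derivative of $\|\cdot\|^q/q$.

Let $\Omega\subset R^N$ be a bounded connected Lipschitz domain with boundary $\Gamma$. We normalize the measure so that $|\Omega|=1$ and write
$$L^q=L^q(\Omega),\qquad (u,v)=\int_\Omega uv,\qquad Pu=\int_\Omega u.$$
The number $Pu$ is also regarded as a constant function. Mappings may be set-valued, and $J^A_\lambda=(I+\lambda A)^{-1}$. A mapping $A$ is

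(1) accretive in $X$ if $\langle y-\hat y,J_q(u-\hat u)\rangle\ge0$ for $y\in Au$ and $\hat y\in A\hat u$, or equivalently if every $J_\lambda^A$, $\lambda>0$, is non-expansive;

(2) $m$-accretive if, in addition, every $J_\lambda^A$ is defined on all of $X$;

(3) completely accretive [1] if $A\subset L^1\times L^1$ and
$$\int_\Omega (y-\hat y)\,h(u-\hat u)\ge0,\qquad y\in Au,\ \hat y\in A\hat u, \tag{1.1}$$
for every bounded continuous nondecreasing $h$ with $h(0)=0$.

By truncation, (1.1) extends to unbounded $h$ whenever the integrand is integrable.

Bénilan and Crandall [1] showed that completely accretive mappings, such as the $p$-Laplacian with a monotone boundary condition, are accretive in every $L^q$. This gives estimates that do not depend on the coefficients, and it makes Banach space iterative methods available.

In 2016, Wei and Agarwal [2], and in 2017, Wei et al. [3], applied splitting methods to families of periodic problems of the form
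$$\begin{cases}\dfrac{\partial u}{\partial t}+a\dfrac{\partial}{\partial t}\displaystyle\int_\Omega u-\operatorname{div}\bigl[(C(x,t)+|\nabla u|^2)^{\frac{p-2}2}\nabla u\bigr]+\varepsilon|u|^{r-2}u+g(x,u)=f(x,t),\\[2mm] -(C(x,t)+|\nabla u|^2)^{\frac{p-2}2}\,\partial_\nu u\in\beta_x(u)\ \text{ on }\Gamma,\qquad u(x,0)=u(x,T),\end{cases} \tag{1.2}$$
where $\nu$ is the exterior normal. Their application rests on [3, Lemma 3.4]. It states that the mapping formed by all terms except $g$ and $f$ is $m$-accretive in $L^q(\Omega\times(0,T))$ for $q=\max\{p,p'\}$. We shall see that this statement fails for every $a\neq0$ and $p\ne2$, because of the nonlocal time derivative.

This raises a question about equations $\partial_t(u+Ku)+Au\ni0$. *For which nonlocal terms $K$ can the $L^q$ theory of completely accretive mappings be recovered by changing the norm?*

We call a bounded self-adjoint operator $K$ on $L^2$ *admissible* if $B:=I+K$ is bounded below by a positive multiple of $I$, and $1_UK$ is compact for every open $U\Subset\Omega$. Every symmetric square-integrable kernel with $I+K$ positive definite is admissible. We put
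$$[u,v]=(Bu,v),\qquad \|u\|_B^2=[u,u],$$
and call $\|u\|_B^2$ the energy. System (1.2) has the constant kernel $K=aP$, which is admissible exactly when $a>-1$.

The closest earlier results known to us concern constant kernels. In the 1980s, Day [4, 5] studied the quasi-static thermoelastic rod, where $-1<a<0$. He observed that the maximum principle fails for $u$, while $Bu$ solves a heat equation with a nonlocal boundary condition and, for small coupling, has decreasing maximum modulus. Kawohl [6] extended this decay property to nonlinear equations in any dimension. For $a>0$, the same boundary condition describes diffusions that jump back from the boundary [7, 8]. In 2016, Arendt et al. [9] obtained contraction semigroups on $L^\infty$ for a large class of such linear problems. Our norm starts from Day's substitution $u\mapsto Bu$.

Multiplicative control of parabolic equations, mainly through lower-order coefficients, is treated in [10]. One step of our argument uses thin, highly conducting channels, a device from homogenization (see [11]).

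In Section 2, we answer the question for admissible $K$ and $N\ge2$: when $q\ne2$, the theory can be recovered exactly for constant kernels. For every other $K$, the convex Lyapunov functions common to all conductivities are functions of the energy, and a controllability theorem follows. In Section 3, we treat (1.2) and quasi-static thermoelasticity.

The following known facts will be used.

**Lemma 1.1** ([1]) *The resolvents of a completely accretive mapping preserve order and do not increase $L^q$ distances. Let $\Phi$ be proper, convex and lower semicontinuous on $L^2$, and suppose that*
$$\Phi(u-h(u-v))+\Phi(v+h(u-v))\le\Phi(u)+\Phi(v)$$
*for all $u,v$ and all smooth $h$ with $h(0)=0$ and $0\le h'\le1$. Then $\partial\Phi$ is completely accretive.*

This inequality holds for integrals of convex functions of the values, traces or gradients of $u$. Indeed, at each point the two new arguments are complementary convex combinations of the old ones.

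**Lemma 1.2** ([12, 13]) *A space is $s$-uniformly convex (smooth) if and only if its dual is $s'$-uniformly smooth (convex). If $X$ is uniformly convex and uniformly smooth, then $J_q$ is bijective, and its inverse is the mapping $J_{q'}$ of $X^*$. If $X$ is $2$-uniformly smooth, then*
$$\|x+y\|^2\le\|x\|^2+2\langle y,J_2x\rangle+M\|y\|^2,$$
*where $M$ depends only on the smoothness constant.*

**Lemma 1.3** ([14]) *Let $F$ be proper, convex and lower semicontinuous on a Hilbert space. Then $F_\lambda(w)=\inf_v\{F(v)+\|w-v\|^2/(2\lambda)\}$ is convex and has a Lipschitz gradient, and $F_\lambda\to F$ pointwise as $\lambda\downarrow0$.*

**Lemma 1.4** (Rearrangement inequality, [15]) *Let $w,\eta\in L^2$ satisfy $(w(x)-w(y))(\eta(x)-\eta(y))\ge0$ for $x,y$ outside a null set. Then $(\eta,\tilde w)\le(\eta,w)$ for every $\tilde w$ with the same distribution as $w$.*

**Lemma 1.5** ([16, Theorem 17.41]) *Up to null sets, a measurable subset of $\Omega$ of positive measure is isomorphic as a measure space to a circle of the same measure.*

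## 2 Renorming and controllability theorems

Let $a>-1$ and $B=I+aP$. For $q\ge2$, define
$$\|w\|_{a,q}^q=\|Bw\|_q^q-(1+a)\,a|a|^{q-2}|Pw|^q+(q-1)|a|^{q-1}\|w\|_B^q. \tag{2.1}$$
For $1<q<2$, define $\|w\|_{a,q}=\sup\{(Bw,z):\|z\|_{a,q'}\le1\}$. Write $X_q=(L^q,\|\cdot\|_{a,q})$.

**Theorem 2.1** *Let $N\ge1$, $a>-1$, $B=I+aP$ and $1<q<\infty$.*

(i) *$\|\cdot\|_{a,q}$ is an equivalent norm on $L^q$. It is $\max\{2,q\}$-uniformly convex and $\min\{2,q\}$-uniformly smooth. All constants depend only on $a$ and $q$.*

(ii) *If $A\subset L^q\times L^q$ is completely accretive, then $B^{-1}A$ is accretive in $X_q$. If $A$ is also $m$-accretive in $L^q$, then $B^{-1}A$ is $m$-accretive in $X_q$.*

(iii) *If $A$ is completely accretive and maximal monotone in $L^2$, then for all $\lambda>0$ and $u,v\in L^2\cap L^q$,*
$$\|J_\lambda^{B^{-1}A}u-J_\lambda^{B^{-1}A}v\|_{a,q}\le\|u-v\|_{a,q}. \tag{2.2}$$

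*Proof* There are three steps.

Step 1. Assertion (i) holds.

Let $q\ge2$, and write the right side of (2.1) as $\Psi(w)=\|Bw\|_q^q+\Theta(w)$. If $a\le0$, then $\Theta$ is a sum of convex functions. If $a>0$, then $\|v\|_B^2\ge(1+a)(Pv)^2$ for all $v$, so
$$\frac{d^2}{dt^2}\Theta(w+tv)\Big|_{t=0}\ge q(q-1)a^{q-1}\Bigl(\|w\|_B^{q-2}\|v\|_B^2-(1+a)|Pw|^{q-2}(Pv)^2\Bigr)\ge0 .$$
In both cases $\Theta$ is convex, even and $q$-homogeneous, hence nonnegative. Since $B$ is invertible on $L^q$, $\Psi^{1/q}$ is an equivalent norm.

The inequalities of Clarkson and Hölder give
$$\frac{\Psi(u)+\Psi(v)}2-\Psi\Bigl(\frac{u+v}2\Bigr)\ge\Bigl\|B\frac{u-v}2\Bigr\|_q^q,\qquad \frac{d^2}{dt^2}\Psi(w+tv)\le M_{a,q}\|w+tv\|_q^{q-2}\|v\|_q^2. \tag{2.3}$$
These imply $q$-uniform convexity and $2$-uniform smoothness, respectively. For $q<2$, $B$ is an isometry of $X_q$ onto $X_{q'}^*$, and Lemma 1.2 applies.

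Step 2. For each $w\in L^q$ there is an increasing homeomorphism $h_w$ of $R$ with $h_w(0)=0$ such that the duality mapping of $X_q$ satisfies
$$J_qw=B\,h_w(w). \tag{2.4}$$

For $q\ge2$, put $j(s)=|s|^{q-2}s$. Differentiating (2.1) and using $B1=1+a$, we obtain (2.4) with
$$h_w(s)=j(s+aPw)-j(aPw)+(q-1)|a|^{q-1}\|w\|_B^{q-2}s. \tag{2.5}$$
For $q<2$, choose $z\in X_{q'}$ with $J_{q'}z=Bw$. Then $w=h_z(z)$, and Lemma 1.2 gives $J_qw=Bz=Bh_z^{-1}(w)$.

Step 3. Assertions (ii) and (iii) hold.

Let $y\in Au$ and $\hat y\in A\hat u$, with $w=u-\hat u$ and $y-\hat y$ in $L^q$. By (2.4) and (1.1),
$$\langle B^{-1}(y-\hat y),J_qw\rangle=\int_\Omega(y-\hat y)h_w(w)\ge0. \tag{2.6}$$
This proves accretivity.

The inclusion $u+\lambda B^{-1}Au\ni f$ is equivalent to
$$u=J^A_\lambda(Bf-aPu). \tag{2.7}$$
If $A$ is $m$-accretive, it therefore suffices to find a fixed point of the continuous real function $\tau\mapsto PJ_\lambda^A(Bf-a\tau)$. By Lemma 1.1, this function is a contraction if $|a|<1$ and is nonincreasing if $a\ge0$. Thus (ii) follows.

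In (iii), $B^{-1}A$ is maximal monotone for $[\cdot,\cdot]$, so its resolvents are defined on $L^2$. By (2.7) and Lemma 1.1, the difference $w$ on the left of (2.2) belongs to $L^q$. Now (2.6) gives $\langle u-v-w,J_qw\rangle\ge0$, which implies (2.2). □

Now let $K$ be any admissible operator, and consider
$$\partial_t(u+Ku)=\operatorname{div}(c(x,t)\nabla u),\qquad u|_\Gamma=0,\qquad u(0)=u_0. \tag{2.8}$$
For $c\in C^\infty(\overline\Omega)$ with $\min c>0$, let $L_c=-\operatorname{div}(c\nabla\,\cdot)$ with the Dirichlet condition. The operator $B^{-1}L_c$ is positive and self-adjoint for $[\cdot,\cdot]$.

Let $\mathcal S$ be the set of finite products of the operators $e^{-B^{-1}L_c}$. Its members are non-expansive for $\|\cdot\|_B$, and $I$ is a strong limit of them. For any $T>0$, $\mathcal Su_0$ is the set of states $u(T)$ reached in (2.8) with conductivities that are positive and smooth on $\overline\Omega$ and piecewise constant in time.

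**Theorem 2.2** *Let $N\ge2$, and let $K$ be admissible and not a multiple of $P$.*

(i) *Let $F:L^2\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, with $F\circ S\le F$ for all $S\in\mathcal S$. Then $F(w)$ depends only on $\|w\|_B$.*

(ii) *For every $u_0\in L^2$, the closure of $\mathcal Su_0$ in $L^2$ is $\{v:\|v\|_B\le\|u_0\|_B\}$.*

*Proof* The envelopes of Lemma 1.3, formed with $\|\cdot\|_B$, inherit the inequality $F\circ S\le F$. Hence in (i) we may assume that $F$ is finite and has a Lipschitz gradient $\eta$ with respect to $[\cdot,\cdot]$. We shall show that $\eta(w)$ is a multiple of $w$. By compactness, for fixed $U\Subset\Omega$,
$$\|1_EK\|\to0\quad\text{as }|E|\to0,\ E\subset U. \tag{2.9}$$
The argument has seven steps.

Step 1. $F\circ\Pi\le F$, where $\Pi$ is the $[\cdot,\cdot]$-orthogonal projection onto either of the following spaces:

(a) the functions that are constant on $E$, where $E\Subset\Omega$ is the union of two disjoint balls;

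(b) the functions that vanish on $E$, where $E\Subset\Omega$ is a ball.

Extend functions by zero outside $\Omega$. Let $O\subset R^N$ be bounded, open and connected, with null boundary, and suppose that either $O\Subset\Omega$ or $O\not\subset\overline\Omega$. Let $V_O\subset L^2$ consist of the functions constant on $O$; in the second case the constant is zero. In both cases $V_O\cap C_c^\infty(\Omega)$ is dense in $V_O$. Denote the $[\cdot,\cdot]$-orthogonal projection onto $V_O$ by $\Pi_O$.

Choose a smooth $\chi\ge0$ with $\{\chi>0\}=O$. Put $c_n=n\chi+1/n$ and $u_n=(I+B^{-1}L_{c_n})^{-1}w$. Then
$$[u_n,\phi]+\int_\Omega c_n\nabla u_n\cdot\nabla\phi=[w,\phi],\qquad\phi\in H_0^1(\Omega).$$
Taking $\phi=u_n$ bounds $\|u_n\|_B$ and $\int c_n|\nabla u_n|^2$. So every weak cluster point of $\{u_n\}$ lies in $V_O$. For $\phi\in V_O\cap C_c^\infty(\Omega)$, the integral above is $O(n^{-1/2})$. Hence $u_n\rightharpoonup\Pi_Ow$. The convergence is strong, because
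$$\|u_n\|_B^2\le[w,u_n]\to\|\Pi_Ow\|_B^2.$$

Apply to these resolvents the continuous function $s\mapsto e^{1-1/s}$ on $[0,1]$, with value $0$ at $0$. This gives $e^{-B^{-1}L_{c_n}}\to\Pi_O$ strongly, and so $F\circ\Pi_O\le F$.

Finally, let $O_k$ be the union of $E$ and the $1/k$-neighborhood of a polygonal path. In (a), the path joins the two balls within $\Omega$. In (b), it joins the ball to a point outside $\overline\Omega$. Since $N\ge2$, we have $|O_k\setminus E|\to0$. The spaces $V_{O_k}$ increase and their union is dense in the required space, so $\Pi_{O_k}\to\Pi$ strongly.

Step 2. For every $w\in L^2$, with $\eta=\eta(w)$, and all $x,y$ outside a null set,
$$(w(x)-w(y))(\eta(x)-\eta(y))\ge0,\qquad w(x)\eta(x)\ge0. \tag{2.10}$$

Let $x\ne y$ be $L^2$-Lebesgue points of $w$ and $\eta$. In case (a) of Step 1, take balls of equal radius centered at $x$ and $y$. Put $Qv=1_E(v-v_E)$, where $v_E$ is the mean over $E$. Then $Q$ is the usual orthogonal projection whose kernel is the range of $\Pi$. Thus $z=B(w-\Pi w)$ satisfies
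$$Qz=z,\qquad Qw=QB^{-1}z=z-QKB^{-1}z.$$
By (2.9), $\|z-Qw\|_2=o(\|Qw\|_2)$ as the radius tends to zero. Convexity gives
$$0\le F(w)-F(\Pi w)\le[\eta,w-\Pi w]=(Q\eta,z)=(Q\eta,Qw)+o(|E|).$$
Dividing by $|E|$ and passing to the limit proves the first inequality. Case (b), with $Qv=1_Ev$, proves the second.

Step 3. Call $w$ *full* if its essential range is $R$. For full $w$, define
$$H_w(s)=\operatorname*{ess\,sup}_{\{w<s\}}\eta(w).$$
By (2.10), $H_w$ is finite, and it is nondecreasing and left-continuous. For every $s$ we have, almost everywhere,
$$\eta(w)\le H_w(s)\ \text{ on }\{w<s\},\qquad \eta(w)\ge H_w(s)\ \text{ on }\{w\ge s\}. \tag{2.11}$$
We claim that if $H_w$ is continuous at $s$ and $\epsilon>0$, there is $\delta>0$ such that
$$\|v-w\|_2<\delta\quad\Longrightarrow\quad|\eta(v)-H_w(s)|\le\epsilon\ \text{ a.e. on }\{|v-s|<\delta\}. \tag{2.12}$$

Choose $\rho>0$ with $|H_w(s\pm3\rho)-H_w(s)|<\epsilon/2$. The two sets $\{\rho<\pm(w-s)<2\rho\}$ have positive measure, and $|\eta(w)-H_w(s)|<\epsilon/2$ on them. If $v$ is close to $w$, each contains a subset of positive measure on which $|v-w|<\rho/2$ and $|\eta(v)-\eta(w)|<\epsilon/2$. On $\{|v-s|<\rho/2\}$, the values of $v$ lie between its values on these two subsets. By (2.10), the same is true of $\eta(v)$. This proves (2.12).

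Step 4. For open $U\Subset\Omega$, let $B_U=I+K_U$ be the compression of $B$ to $L^2(U)$. Call $U$ *degenerate* if
$$(B_U^{-1}z,z)=\|z\|_2^2\quad\text{for all }z\in L^2(U)\text{ of mean zero}.$$
We claim that $\Omega$ is an increasing union of nondegenerate sets.

Suppose that $U$ is degenerate. By polarization, $B_U^{-1}z-z$ is constant on $U$ for every $z$ of mean zero. Hence $K_Uz$ is a multiple of $\psi=B_U1_U$. Pairing with $1_U$ shows that the multiple is $(z,\psi)/(\psi,1_U)$. Also $K_U1_U=\psi-1_U$. So $K_U$ has the kernel
$$\psi_U(x)\psi_U(y)-|U|^{-1},\qquad\text{where }\psi_U=\psi/(\psi,1_U)^{1/2}.$$

If $U\subset U'$ are both degenerate and $|U|<|U'|$, then on $U\times U$
$$\psi_U(x)\psi_U(y)=\psi_{U'}(x)\psi_{U'}(y)+\bigl(|U|^{-1}-|U'|^{-1}\bigr).$$
The left side has rank one. Therefore $\psi_{U'}$ is constant on $U$, and $K_U$ has a constant kernel.

Take an exhaustion of $\Omega$ with strictly increasing measures. If all but finitely many of its members were degenerate, $K$ would be a multiple of $P$. The claim follows.

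Step 5. For nondegenerate $U$, we construct a group of isometries of $(L^2(U),\|\cdot\|_B)$ that preserves $F$.

First, $\eta$ maps $L^2(U)$ into itself. To see this, apply the second inequality of (2.10) to $w\pm\epsilon1_{\Omega\setminus U}$ and let $\epsilon\downarrow0$.

The operator $G=B_U^{-1}-I$ is compact, and $(Gz,z)\ne0$ for some $z$ of mean zero. By Lemma 1.5, there are sets $E_k\subset U$ of measure $|U|/2$ with $1_{E_k}\to1/2$ weakly$^*$ in $L^\infty(U)$. Both $1_{E_k}(z-z_{E_k})$ and $1_{U\setminus E_k}(z-z_{U\setminus E_k})$ converge weakly to $z/2$. By compactness of $G$, a large $k$ gives a partition $U=U_0\cup U_1$ and functions $z_i\in L^2(U_i)$ of mean zero with
$$(B_U^{-1}z_1,z_0)=(Gz_1,z_0)\ne0. \tag{2.13}$$

Identify $U_1$ with a circle. Let $\sigma_t$ rotate $U_1$ and fix $U_0$, and let $Y$ be the generator of the group $w\mapsto w\circ\sigma_t$ on $L^2(U)$. Then $Y$ is skew-adjoint and vanishes on $L^2(U_0)$. Its range is dense in the mean-zero subspace of $L^2(U_1)$. By (2.10) and Lemma 1.4, $t\mapsto(\eta(w),w\circ\sigma_t)$ is largest at $t=0$. Hence
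$$(\eta(w),Yw)=0,\qquad w\in D(Y).$$

The operator $B_U^{-1}Y$ is skew-adjoint for $[\cdot,\cdot]$, so it generates a group of isometries $Z_t$. For $w\in D(Y)$,
$$\frac d{dt}F(Z_tw)=(\eta(Z_tw),YZ_tw)=0.$$
Moreover, $Z_t$ fixes $L^2(U_0)$ pointwise. Therefore
$$F(Z_tw+v)=F(w+v),\qquad w\in D(Y),\ v\in L^2(U_0). \tag{2.14}$$

Step 6. $\eta(w)$ is a multiple of $w$ for a dense set of $w\in L^2(U)$.

Give $D(Y)$ the graph norm. For an open interval $I_0$, the condition $|w^{-1}(I_0)|>0$ defines an open subset of $D(Y)$. This subset is dense, since $w$ can be altered on a small part of $U_0$. Each $Z_t$ is an isomorphism of $D(Y)$. By Baire's theorem and (2.13), there is a dense set of $w\in D(Y)$ such that $w$ and all $Z_{1/m}w$, $m\geq 1$, are full, and
$$(B_U^{-1}Yw,z_0)\ne0. \tag{2.15}$$

Fix such a $w$ and $t=1/m$. Put
$$d_t=Z_tw-w,\qquad e(v)=\eta(Z_tw+v)-\eta(w+v)\quad (v\in L^2(U_0)).$$
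Differentiating (2.14) with respect to $v$ gives
$$e(v)=-Ke(v)\quad\text{a.e. on }U_0. \tag{2.16}$$

Let $(w_*,d_*,e_*)$ belong to the essential range of $(w,d_t,e(0))$ on $U_0$. Choose $E_n\subset U_0$ with $0<|E_n|\to0$, on which this triple is within $1/n$ of $(w_*,d_*,e_*)$. Fix $s$ such that $H_w$ is continuous at $s$ and $H_{Z_tw}$ is continuous at $s+d_*$. Put $v_n=(s-w_*)1_{E_n}$. By (2.12),
$$\bigl\|e(v_n)-\bigl(H_{Z_tw}(s+d_*)-H_w(s)\bigr)\bigr\|_{L^\infty(E_n)}\to0.$$
On the other hand, (2.16), (2.9) and the Lipschitz continuity of $\eta$ give
$$\|e(v_n)-e(0)\|_{L^2(E_n)}\le\|1_{E_n}K\|\,\|e(v_n)-e(0)\|_2=o(|E_n|^{1/2}).$$
Comparing the two estimates, we get
$$H_{Z_tw}(s+d_*)=H_w(s)+e_*. \tag{2.17}$$
This holds for all but countably many $s$, and hence for all $s$ by left-continuity.

Let $\Lambda$ be the set of $\tau$ for which $H_w(\cdot+\tau)-H_w$ is constant. It is the group of translations that preserve the Stieltjes measure $dH_w$, so it is a closed subgroup of $R$. It does not depend on $m$. Using (2.17) at two points of $U_0$, we obtain
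$$d_{1/m}(x)-d_{1/m}(y)\in\Lambda\quad\text{for a.e. }(x,y)\in U_0\times U_0.$$

These differences tend to zero in measure as $m\to\infty$. If $\Lambda$ were discrete, they would vanish outside sets whose measures tend to zero. Since $m\,d_{1/m}\to B_U^{-1}Yw$ in $L^2$, this limit would be constant on $U_0$, contrary to (2.15).

Thus $\Lambda=R$, and $H_w$ is affine. By (2.11), $\eta(w)=H_w(w)$. Since $w$ is full, the second inequality of (2.10) gives $H_w(0)=0$. As $D(Y)$ is dense in $L^2(U)$, Step 6 is proved.

Step 7. Assertions (i) and (ii) hold.

By Steps 4 and 6 and continuity, $\eta(w)$ is a multiple of $w$ for every nonzero $w\in L^2$. So $F$ is constant on each sphere of $\|\cdot\|_B$, which proves (i).

For (ii), first let $\|v\|_B=\|u_0\|_B$. The function $F(w)=\sup_{S\in\mathcal S}[Sw,v]$ is convex and Lipschitz, and $F\circ S\le F$. By (i), $F(u_0)=F(v)=\|v\|_B^2$. Hence
$$\inf_{S\in\mathcal S}\|Su_0-v\|_B^2\le2\|v\|_B^2-2F(u_0)=0.$$
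If $0<\|v\|_B<\|u_0\|_B$, first run (2.8) with $c\equiv1$ until the norm equals $\|v\|_B$. This is possible because, by Poincaré's inequality, that solution tends to zero; this also covers $v=0$. The reverse inclusion follows from non-expansiveness. □

For $1<p<\infty$ and positive $C\in C^\infty(\overline\Omega)$, let $A_{p,C}$ be the generalized $p$-Laplacian with the Dirichlet condition. It is the subdifferential in $L^2$ of
$$\Phi_{p,C}(u)=\frac1p\int_\Omega\bigl[(C+|\nabla u|^2)^{p/2}-C^{p/2}\bigr],\qquad u\in W_0^{1,p}(\Omega)\cap L^2,$$
extended by $+\infty$.

**Theorem 2.3** *Let $N\ge2$, let $K$ be admissible, and fix $p,q\in(1,\infty)\setminus\{2\}$. The following are equivalent.*

(a) *$K=aP$ for some $a>-1$.*

(b) *Some equivalent norm on $L^q$ satisfies (2.2) for all completely accretive maximal monotone mappings $A$ in $L^2$.*

(c) *Some equivalent norm on $L^q$ satisfies (2.2) for all the mappings $A_{p,C}$.*

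(d) *There is $M$ such that $\|Su\|_q\le M\|u\|_q$ for all $S\in\mathcal S$ and $u\in L^2\cap L^q$.*

*Proof* Theorem 2.1 gives (a)$\Rightarrow$(b), and Lemma 1.1 gives (b)$\Rightarrow$(c).

Assume (c), with norm $\|\cdot\|_*$. Given a conductivity $c$, put $C=c^{2/(p-2)}$. For $f\in L^2\cap L^q$ and $\tau>0$, the function $u_\tau=\tau^{-1}J_\lambda^{B^{-1}A_{p,C}}(\tau f)$ satisfies $\|u_\tau\|_*\le\|f\|_*$ and minimizes
$$\tfrac12\|u-f\|_B^2+\lambda\tau^{-2}\Phi_{p,C}(\tau u).$$
As $\tau\downarrow0$, the integrand of $\tau^{-2}\Phi_{p,C}(\tau u)$ tends to $\frac12c|\nabla u|^2$, decreasingly if $p>2$ and increasingly if $p<2$. By this monotonicity and lower semicontinuity, a weak $L^2$ limit $u$ of a sequence $u_\tau$ lies in $H_0^1(\Omega)$ and satisfies
$$\tfrac12\int_\Omega c|\nabla u|^2\le\liminf\tau^{-2}\Phi_{p,C}(\tau u_\tau).$$
Comparison with functions in $C_c^\infty(\Omega)$ now shows that $u=(I+\lambda B^{-1}L_c)^{-1}f$.

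The norm $\|\cdot\|_*$, extended by $+\infty$, is weakly lower semicontinuous on $L^2$. So the linear resolvents do not increase it. By the exponential formula, neither do the members of $\mathcal S$. This gives (d).

Finally, suppose that (d) holds and (a) fails. By Theorem 2.2 and Fatou's lemma, $\|v\|_q\le M\|u\|_q$ for all $u,v\in L^\infty$ with $\|u\|_B=\|v\|_B$. Then $\|\cdot\|_q$ and $\|\cdot\|_2$ are equivalent on $L^\infty$, which is false. □

**Remark 2.4** Theorem 2.2 applies to the kernel $\epsilon x_1y_1$ for every $\epsilon>0$ and $N\geq 2$. When $\epsilon=0$, positive solutions of (2.8) stay positive. When $\epsilon>0$, every $u_0$ can be steered arbitrarily close to $-u_0$, and $\sup_{S\in\mathcal S}\|Su_0\|_q=\infty$ for every $u_0\ne0$ and $q>2$.

**Remark 2.5** We record how the results relate to earlier work, and their limits.

(i) Theorem 2.1 extends the $L^q$-accretivity of [1] from $a=0$ to all $a>-1$. The new norms keep the convexity and smoothness exponents of $L^q$.

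(ii) The decay and contraction estimates in [4, 6, 9] are for the maximum norm. Theorem 2.1 controls differences of solutions of nonlinear problems in a uniformly convex space, and it needs no smallness of $a$.

(iii) Theorems 2.2 and 2.3 allow arbitrarily large and small coefficients. They assert nothing for a fixed ellipticity ratio, for non-self-adjoint $K$, or for $N=1$.

## 3 Applications

### 3.1 Integro-differential systems

We return to (1.2). Put $\Omega_T=\Omega\times(0,T)$ and $B=I+aP$, and extend functions $T$-periodically in time.

**Assumption 1** $N\ge1$, $p,r\in(1,\infty)$, $q\in[2,\infty)$, $a>-1$ and $\varepsilon\ge0$. The function $C\ge0$ is measurable, and $C^{p/2}\in L^1(\Omega_T)$.

**Assumption 2** $\beta_x=\partial\varphi_x$, where $\varphi:\Gamma\times R\to[0,+\infty]$ is Borel measurable, and each $\varphi_x$ is convex and lower semicontinuous with $\varphi_x(0)=0$.

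**Assumption 3** $g$ is measurable in $x$, $g(\cdot,0)\in L^q$, and there are $0<\gamma\le L$ such that
$$\gamma(s-s')\le g(x,s)-g(x,s')\le L(s-s')\quad\text{for }s\ge s'.$$

For $w\in L^2\cap W^{1,p}(\Omega)$, put
$$\Phi_t(w)=\frac1p\int_\Omega\bigl[(C(\cdot,t)+|\nabla w|^2)^{p/2}-C(\cdot,t)^{p/2}\bigr]+\frac\varepsilon r\int_\Omega|w|^r+\int_\Gamma\varphi_x(w),$$
and let $\Phi_t=+\infty$ elsewhere in $L^2$. Put $\Phi(u)=\int_0^T\Phi_t(u(t))\,dt$. For almost every $t$, $\Phi_t$ is convex and lower semicontinuous with minimum $\Phi_t(0)=0$, and $\partial\Phi_t$ is completely accretive by Lemma 1.1.

We use the standard weak formulation of a parabolic variational inequality, together with its usual uniqueness argument (see Brezis [17]).

**Definition 3.1** For $u,y\in L^2(\Omega_T)$, write $y\in\mathcal Au$ if $\Phi(u)<\infty$ and
$$\int_0^T[\partial_tv,v-u]\,dt+\Phi(v)-\Phi(u)\ge\int_0^T(y,v-u)\,dt \tag{3.1}$$
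for all periodic $v\in H^1(0,T;L^2)$. A *weak solution* of (1.2) is a function $u$ with $f-g(\cdot,u)\in\mathcal Au$.

**Proposition 3.2** *Under Assumptions 1 and 2, let $a\ne0$, $q>2$ and $C\equiv1$. Then there is no $\omega\in R$ for which the part of $\mathcal A+\omega I$ in $L^q(\Omega_T)$ is accretive for the usual norm.*

*Proof* Take nonzero nonnegative $\phi,\psi\in C_c^\infty(\Omega)$ with disjoint supports. With $j(s)=|s|^{q-2}s$, put
$$D=P\psi\cdot Pj(\phi)-P\phi\cdot Pj(\psi).$$
Since $q\ne2$, multiplying $\psi$ by a suitable positive number makes $aD<0$.

Let $u_n=\phi\cos k_nt+\psi\sin k_nt$, where $k_n=2\pi n/T$. Let $y_n\in\mathcal Au_n$ be given by the classical differential expression. In $\iint(y_n+\omega u_n)j(u_n)$, the term $\partial_tu_n$ contributes zero, and the terms without a time derivative are bounded in $n$. The nonlocal term contributes
$$a\int_0^T(Pu_n)'\,Pj(u_n)\,dt=aDk_n\int_0^T|\cos k_nt|^q\,dt\to-\infty.$$
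Since $0\in\mathcal A0$, accretivity fails. □

The functions $u_n$ are smooth and vanish near $\Gamma$. They therefore also lie in the domain of the mapping in [3, Lemma 3.4], and they disprove that lemma for $a\ne0$ and $p\ne2$. The next theorem replaces it. Note that multiplying an inclusion by $B^{-1}$ does not change its solutions.

**Theorem 3.3** *Under Assumptions 1 and 2, the space $\mathcal X=L^q(0,T;X_q)$ is uniformly convex and $2$-uniformly smooth, and the part $\mathcal M$ of $B^{-1}\mathcal A$ in $\mathcal X$ is $m$-accretive.*

*If Assumption 3 also holds, there are $\lambda>0$, $k\in(0,1)$ and $M$, depending only on $a,q,\gamma,L$, with the following properties. For every $f\in L^q(\Omega_T)$, system (1.2) has a unique weak solution $u_f$. It belongs to $L^q(\Omega_T)$, and*
$$\|u_f-u_{\hat f}\|_{L^q(\Omega_T)}\le M\|f-\hat f\|_{L^q(\Omega_T)}.$$
*For every $u_0\in\mathcal X$, the forward-backward iterates*
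$$u_{n+1}=J_\lambda^{\mathcal M}\bigl(u_n-\lambda B^{-1}(g(\cdot,u_n)-f)\bigr) \tag{3.2}$$
*satisfy $\|u_n-u_f\|_{\mathcal X}\le k^n\|u_0-u_f\|_{\mathcal X}$.*

*Proof* Integrating (2.3) in time and using Hölder's inequality gives the properties of $\mathcal X$. Three steps remain.

Step 1. $\mathcal A$ is monotone in $L^2(\Omega_T)$.

Let $y_i\in\mathcal Au_i$ for $i=1,2$, and put $m=(u_1+u_2)/2$. Let $m_\delta$ be the convolution of $m$ in time with an even nonnegative mollifier. Then $\int_0^T[\partial_tm_\delta,m_\delta-m]\,dt=0$. Also $\limsup_{\delta\to0}\Phi(m_\delta)\le\Phi(m)$: the gradient term is continuous on $L^p(\Omega_T)^N$, and Jensen's inequality applies to the two terms that do not depend on time.

Add the two inequalities (3.1) with $v=m_\delta$ and let $\delta\to0$. By convexity of $\Phi$, we get $\int_0^T(y_1-y_2,u_1-u_2)\,dt\ge0$.

Step 2. $\mathcal M$ is $m$-accretive.

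The resolvent $\mathcal J_\mu=(I+\mu B^{-1}\partial\Phi)^{-1}$ acts at almost every time as $(I+\mu B^{-1}\partial\Phi_t)^{-1}$. It fixes $0$ and is non-expansive on $\mathcal X$ by Theorem 2.1(iii).

Let $z\in\mathcal X$, $\lambda,\delta>0$ and $\theta=\delta/(\delta+\lambda)$. By the contraction principle, the equation
$$u_\delta=\mathcal J_{\lambda\theta}\bigl(\theta z+(1-\theta)u_\delta(\cdot-\delta)\bigr)$$
has a unique solution in $\mathcal X$. The mapping $z\mapsto u_\delta$ is non-expansive and fixes $0$. With $D_\delta v=(v-v(\cdot-\delta))/\delta$, the equation reads
$$u_\delta+\lambda D_\delta u_\delta+\lambda B^{-1}\partial\Phi(u_\delta)\ni z.$$
Since $D_\delta$ is monotone for $\int_0^T[\cdot,\cdot]\,dt$, every test function $v$ satisfies
$$\int_0^T[D_\delta v,v-u_\delta]\,dt+\Phi(v)-\Phi(u_\delta)\ge\frac1\lambda\int_0^T[z-u_\delta,v-u_\delta]\,dt.$$

Let $u$ be a weak cluster point of $u_\delta$ in $\mathcal X$ as $\delta\to0$. Lower semicontinuity gives $B(z-u)/\lambda\in\mathcal Au$, and Step 1 shows that this inclusion determines $u$. So $J_\lambda^{\mathcal M}$ is defined on $\mathcal X$ and is a pointwise weak limit of non-expansive mappings. It is therefore non-expansive.

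Step 3. The iteration (3.2) is a contraction.

The mapping $\mathcal Cu=B^{-1}(g(\cdot,u)-f)$ is Lipschitz on $\mathcal X$. By (2.5), $s\,h_w(s)\ge2^{2-q}|s|^q$. Hence, with $w=u-\hat u$, (2.4) gives
$$\langle\mathcal Cu-\mathcal C\hat u,J_qw\rangle\ge\gamma2^{2-q}\|w\|_{L^q(\Omega_T)}^q.$$
By Lemma 1.2, $I-\lambda\mathcal C$ is a contraction for a small $\lambda>0$. Both $\lambda$ and the coefficient $k$ depend only on $a,q,\gamma,L$.

The fixed point of (3.2) is a weak solution. It is the only one, by Step 1 and Assumption 3. Comparing the fixed point equations for $f$ and $\hat f$ gives
$$(1-k)\|u_f-u_{\hat f}\|_{\mathcal X}\le\lambda\|B^{-1}(f-\hat f)\|_{\mathcal X}.$$
This is the required estimate. □

For comparison, the iterative result [3, Theorem 3.9] is stated only for $\varepsilon=0$, $g(x,u)=u$ and constant $f$.

### 3.2 Quasi-static thermoelasticity

Let $c_0,\mu>0$, $\lambda+\mu\ge0$ and $b\ne0$. Consider the temperature $u$ and displacement $\mathbf d$ of a clamped body:
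$$\begin{cases}-\mu\Delta\mathbf d-(\lambda+\mu)\nabla\operatorname{div}\mathbf d+b\nabla u=0,\\ \partial_t(c_0u+b\operatorname{div}\mathbf d)=\operatorname{div}(c(x,t)\nabla u),\\ \mathbf d=0,\quad u=0\quad\text{on }\Gamma.\end{cases} \tag{3.3}$$
With $u$ the pore pressure, this is also Biot's consolidation model [18].

As in [19], we solve the first equation for $\mathbf d\in H_0^1(\Omega)^N$ and put $\mathcal Ru=b\operatorname{div}\mathbf d$. The operator $\mathcal R$ is bounded, self-adjoint and nonnegative on $L^2$. The energy of (3.3) is $\mathcal E(u)=c_0\|u\|_2^2+(\mathcal Ru,u)$.

**Theorem 3.4** *Fix $T>0$. Let $c$ range over all conductivities that are positive and smooth on $\overline\Omega$ and piecewise constant in time.*

(i) *If $N=1$ and $1<q<\infty$, then $\|u(T)\|_q\le M\|u(0)\|_q$ for $u(0)\in L^2\cap L^q$, with $M$ independent of $c$ and $T$.*

(ii) *If $N\ge2$, then for every $u(0)\in L^2$, the closure in $L^2$ of the set of states $u(T)$ is $\{v:\mathcal E(v)\le\mathcal E(u(0))\}$. In particular, the estimate in (i) fails for every $q\ne2$.*

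*Proof* Put $\kappa=b^2/(\lambda+2\mu)$ and $K=(\mathcal R-\kappa I)/(c_0+\kappa)$. After dividing $c$ by $c_0+\kappa$, system (3.3) becomes (2.8), and $\mathcal E=(c_0+\kappa)\|\cdot\|_B^2$. Taking the divergence of the first equation shows that $Ku$ is harmonic. By interior estimates, $K$ is admissible.

If $N=1$, direct integration gives $\mathcal R=\kappa(I-P)$. So $K=aP$ with $a=-\kappa/(c_0+\kappa)>-1$, and (i) follows from Theorem 2.1(iii) and the exponential formula.

Let $N\ge2$, and suppose that $K$ is a multiple of $P$. Since $\mathcal R1=0$, we must have $\mathcal R=\kappa(I-P)$. For $u=x_1-Px_1$, this means $(\lambda+2\mu)\operatorname{div}\mathbf d=bu$. Testing the first equation with $\mathbf d$ then gives $\|\nabla\mathbf d\|_2=\|\operatorname{div}\mathbf d\|_2$. For $\mathbf d\in H_0^1(\Omega)^N$, this forces $\partial_id_j=\partial_jd_i$ for all $i,j$. Therefore
$$\frac b{\lambda+2\mu}\|u\|_2^2=(u,\operatorname{div}\mathbf d)=-\int_\Omega d_1=\int_\Omega x_2\,\partial_2d_1=\int_\Omega x_2\,\partial_1d_2=0,$$
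a contradiction. Theorems 2.2 and 2.3 now give (ii). □
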